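# Minimax drift estimation for multi-regime threshold Ornstein–Uhlenbeck processes with unknown thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study drift estimation for a stationary threshold Ornstein–Uhlenbeck process with $m$ regimes and unknown thresholds, based on $n$ observations at mesh $h$. The diffusion parameter is constant and known, the thresholds and coefficients range over fixed compact sets, and regimes may be arbitrarily narrow. We determine the minimax integrated squared risk up to constants, simultaneously for all $m\ge2$, $h\le1$ and $nh\ge2$. For fixed $m$ and $h=n^{-\gamma}$ with $0\le\gamma<2/3$, it is $n^{-1/2+\gamma/4}$ for two regimes, $n^{-1/3}$ for three, and $(\log n/n)^{1/3}$ for four or more. Uniformly consistent estimation is possible if and only if $m=o(\min\{nh,n^{1/3}\})$. A multiscale moment estimator attains these rates. For fixed $m\ge3$, least squares with estimated thresholds does not attain them when $h\to0$ and $nh^{3/2}/\log n\to\infty$.

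## 1 Introduction

Let $W$ be a standard Brownian motion on a filtered probability space. A threshold Ornstein–Uhlenbeck (OU) process with $m$ regimes solves
$$
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad b(x)=\sum_{j=1}^m(\beta_j-\alpha_jx)I_{\{\theta_{j-1}\le x<\theta_j\}},\tag{1.1}
$$
where $\theta_0=-\infty$ and $\theta_m=\infty$. Fix $A\ge1$, and let $\mathcal B_m$ be the class of such drifts with
$$
-1\le\theta_1\le\dots\le\theta_{m-1}\le1,\qquad |\alpha_j|,|\beta_j|\le A,\qquad \alpha_1,\alpha_m\ge1/A.
$$
We take $\sigma=1$ and start $X$ from its invariant density $\pi_b$. The data are $X_0,X_h,\dots,X_{nh}$, where $0<h\le1$ and $T=nh\ge2$. Our aim is to find the minimax risk
$$
R_m=\inf_{\hat b}\sup_{b\in\mathcal B_m}\mathbb E_b\int(\hat b-b)^2\pi_b\,dx .
$$

Most discrete-time results for this model assume known thresholds. Mazzonetto and Pigato (2024) prove asymptotic normality of the quasi-likelihood estimator at high frequency. Hu and Xi (2022) construct moment estimators for two regimes at a fixed mesh. Han and Zhang (2024) obtain the rate $\sqrt T$ for the least squares estimator (LSE) with any fixed number of known thresholds, provided that $nh^2\log\log(1/h)\to0$. They present the passage beyond two regimes as an advantage of least squares over moments, and they propose least squares with unknown thresholds as a further problem.

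From a continuous record, thresholds at which the drift jumps can be estimated at rate $T$ (Kutoyants, 2012; Su and Chan, 2015). Kutoyants also allows several separated thresholds. Brutsche, Hahn and Rohde (2026) find the minimax rate for one threshold in the *diffusion* coefficient under discrete sampling. Their transition density jumps at the threshold, whereas ours is continuous. Nonparametric drift rates over smoothness classes are known at high frequency (Hoffmann, 1999; Comte, Genon-Catalot and Rozenholc, 2007) and at a fixed mesh (Gobet, Hoffmann and Reiß, 2004). None of these results determines $R_m$.

We prove that $c\,r_m\le R_m\le C\,r_m$, with constants depending only on $A$, where
$$
\begin{aligned}
r_2&=\frac1T+\Big(\frac1{n\sqrt h}\Big)^{1/2},\\
r_3&=\frac{\log T}T+\Big(\frac{\log T}{n\sqrt h}\Big)^{1/2}+\frac1{n^{1/3}},\\
r_m&=\min\Big\{1,\ \frac{m\log(2+T/m)}T+m\Big(\frac{\log(2+n/m^3)}n\Big)^{1/3}\Big\},\qquad m\ge4 .
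\end{aligned}\tag{1.2}
$$
For fixed $m$ and $h=n^{-\gamma}$, the orders are as follows.

| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $2/3<\gamma<1$ | $1/T$ | $\log T/T$ | $\log T/T$ |
| $0\le\gamma<2/3$ | $n^{-1/2+\gamma/4}$ | $n^{-1/3}$ | $(\log n/n)^{1/3}$ |

Thus, with unknown thresholds, the parametric risk $1/T$ survives only when $m=2$ and $nh^{3/2}$ is bounded. The sampling condition of Han and Zhang allows $1/2<\gamma<2/3$. In that range a third regime changes the exponent of the risk. We also show that the LSE has risk at least of order $n^{-\gamma/2}$ there when $m\ge3$.

Several ideas come from earlier work. The term $m\log(T/m)/T$ is the counterpart of the risk for piecewise constant signals (Gao, Han and Zhang, 2020). Our estimator uses the stationary moment conditions of Hansen and Scheinkman (1995), with a scale-dependent calibration in the spirit of Dümbgen and Spokoiny (2001). The deviation bound follows the operator method of Lezaud (1998). Scores of discretely observed diffusions are written as conditional expectations in Gobet (2002). The main new ingredients are an information inequality that is uniform in the mesh and an analysis of thresholds that nearly coincide.

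Section 2 proves the information and deviation inequalities. Sections 3 and 4 give the lower and upper bounds. Section 5 treats the LSE, and Section 6 discusses the scope of the results.

## 2 Preliminaries

The letters $c,C$ denote positive constants that depend only on $A$, unless stated otherwise. We write $\|\cdot\|$ for the norm of $L^2([-2,2],dx)$, $\mathbb P_b^n$ for the law of the data, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

Let $\mathcal D$ be the convex set of measurable drifts that are bounded by $3A$ on $[-2,2]$ and equal $\beta_\pm-\alpha_\pm x$ for $\pm x>2$, where $|\beta_\pm|\le A$ and $1/A\le\alpha_\pm\le A$. It contains every $\mathcal B_m$. For $b\in\mathcal D$, the diffusion is reversible with respect to $\pi=\pi_b\propto\exp(2\int_0^xb)$. Its semigroup is $P_t=e^{tL}$, with Dirichlet form $\frac12\pi(\psi'^2)$.

The formula for $\pi$ gives the following facts.

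- We have $c\le\pi\le C$ on $[-2,2]$, and each moment of $\pi$ is bounded uniformly over $\mathcal D$.
- We have $\pi([x,\infty))\le C\pi(x)$ for $x\ge2$, and likewise on the left.
- Drifts that agree outside $[-2,2]$ have invariant densities whose ratio lies in $[c,C]$.

Consequently the loss is at least $c\|\hat b-b\|^2$. If $\hat b\in\mathcal B_m$, it is also at most $C\|\hat b-b\|^2$, because $\hat b-b$ is affine on each side of $[-1,1]$.

By Tanaka's formula and the strong Markov property, the expected local time up to time $h$ at a point of $[-2,2]$ is at most $C\sqrt h$, from any starting point. The occupation formula and Kac's moment formula then give, for $u\ge0$ supported in $[-2,2]$,
$$
\sup_x\mathbb E_x\Big(\int_0^hu(X_t)\,dt\Big)^k\le k!\Big(C\sqrt h\int u\,dx\Big)^k .\tag{2.1}
$$

The first proposition gives derivative bounds that do not depend on the size of $b'$.

**Proposition 1.** *Let $b\in\mathcal D$ be smooth, let $\psi$ be bounded, and let $0<t\le1$.*

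1. *For all $z$, $|(P_t\psi)'(z)|^2\le Ct^{-1}P_t(\psi^2)(z)$.*
2. *For $|z|\le2$, $|\partial_tP_t\psi(z)|^2\le Ct^{-2}P_t(\psi^2)(z)$.*

**Proof of Proposition 1.** The formula of Elworthy and Li (1994) states that
$$
(P_t\psi)'(z)=\frac1t\,\mathbb E_z\Big[\psi(X_t)\int_0^tJ_s\,dW_s\Big],\qquad J_s=\exp\int_0^sb'(X_r)\,dr .
$$
Use a smooth cutoff to write $b=b_1+b_2$, where $|b_1'|\le C$ and $b_2$ is bounded by $C$ and supported in $[-3,3]$. Let $B_2$ be a bounded primitive of $b_2$. By Itô's formula,
$$
\int_0^sb_2'(X_r)\,dr=2B_2(X_s)-2B_2(z)-2\int_0^sb_2(X_r)\,dW_r-2\int_0^s(b_2b)(X_r)\,dr .
$$
Hence $\mathbb E_zJ_s^2\le C$ for $s\le1$. The Cauchy–Schwarz inequality gives (1).

For (2), let $q_s(z,\cdot)$ be the transition density with respect to $\pi$, and put
$$
\mathrm{Ent}(s)=\int q_s\log q_s\,d\pi,\qquad \mathcal I(s)=\int\frac{(\partial_wq_s(z,w))^2}{q_s(z,w)}\,\pi(dw).
$$
By Girsanov's theorem, the divergence of the law of $X_s$ from $\mathcal N(z,s)$ lies in $[0,Cs]$. Also $\mathbb E_z(X_s-z)^2\le Cs$ and $\mathbb E_z|\log\pi(X_s)|\le C$. Therefore $\mathrm{Ent}(s)=-\frac12\log s+O(1)$.

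De Bruijn's identity $\mathrm{Ent}'=-\frac12\mathcal I$ (Bakry, Gentil and Ledoux, 2014, Chapter 5) now yields $s\in[t/4,t/2]$ with $\mathcal I(s)\le C/t$. For this $s$,
$$
\partial_tP_t\psi(z)=\int q_s(z,\cdot)\,LP_{t-s}\psi\,d\pi=-\frac12\int\partial_wq_s(z,w)\,(P_{t-s}\psi)'(w)\,\pi(dw).
$$
The Cauchy–Schwarz inequality and (1) give (2). $\square$

The next proposition shows that discrete data see a rapidly oscillating change of the drift mainly through its primitive.

**Proposition 2.** *Let $b,b+f\in\mathcal D$. Suppose that $f=f_0+g'$, where $f_0\in L^2$, $g$ is absolutely continuous, and both vanish outside $[-2,2]$. Then*
$$
\mathrm{KL}(\mathbb P^n_{b+f},\mathbb P^n_b)\le Cn\big(h\|f_0\|^2+\|g\|^2+h^{3/2}\|f\|^6\big).
$$

**Proof of Proposition 2.** *Step 1.* For a smooth drift in $\mathcal D$ and a stationary start, we claim that
$$
\mathbb E\Big(\mathbb E\Big[\int_0^hg'(X_t)\,dW_t\,\Big|\,X_0,X_h\Big]\Big)^2\le C\|g\|^2.\tag{2.2}
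$$
Take $\Phi\in C_c^\infty(\mathbb R^2)$ and put $U(s,t,z,w)=(P_s\otimes P_t)\Phi(z,w)$. Let $U_1,U_2$ be its two time derivatives. Below, $U$ and its derivatives are evaluated at $(t,h-t,z,z)$.

By reversibility, $X_0$ given $X_t=z$ has law $P_t(z,\cdot)$. Itô's isometry and an integration by parts, using $\pi'=2b\pi$, give
$$
\mathbb E\Big[\Phi(X_0,X_h)\int_0^hg'(X_t)\,dW_t\Big]=\int_0^h\!\!\int g'\,U_w\,\pi\,dz\,dt=-\int_0^h\!\!\int g\,(U_{zw}+2U_2)\,\pi\,dz\,dt .
$$
Since $\frac d{dt}(tU)=U+t(U_1-U_2)$, we have
$$
\int_0^hU_2\,dt=\frac1h\int_0^h\big((h-t)U_2+tU_1+U\big)\,dt-U(h,0,z,z).
$$
Put $H(t,z)^2=\mathbb E[\Phi(X_0,X_h)^2\mid X_t=z]$. For $|z|\le2$, Proposition 1 gives
$$
|U|+t|U_1|+(h-t)|U_2|+\sqrt{t(h-t)}\,|U_{zw}|\le CH(t,z).
$$
For every $t\in[0,h]$ we have $\int H(t,z)^2\pi(z)\,dz=\mathbb E\Phi^2$. Moreover $\int_0^h(t(h-t))^{-1/2}dt$ is a universal constant. So the expectation above is at most $C\|g\|(\mathbb E\Phi^2)^{1/2}$ in absolute value. Duality proves (2.2).

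*Step 2.* Put $D=h\|f_0\|^2+\|g\|^2$, and suppose first that $b$ and $f$ are smooth. For $u\in[0,1]$, let $Q_u$ be the law on $[0,h]$ of the diffusion with drift $b+uf$ and initial density $\pi_b$. Let $W^u$ be its driving Brownian motion, and put $\varrho_u=\mathbb E_{Q_0}[dQ_u/dQ_0\mid X_0,X_h]$. Differentiating Girsanov's density gives
$$
\partial_u\varrho_u=\varrho_uS_u,\qquad S_u=\mathbb E_{Q_u}\Big[\int_0^hf(X_t)\,dW_t^u\,\Big|\,X_0,X_h\Big].
$$
The function $S_u$ does not depend on the initial density, and $\pi_b\le C\pi_{b+uf}$. Itô's isometry for $f_0$ and (2.2) for $g'$ give $\mathbb E_{Q_u}S_u^2\le CD$. Hence
$$
\mathbb E_{Q_0}(\sqrt{\varrho_1}-1)^2\le\frac14\int_0^1\mathbb E_{Q_u}S_u^2\,du\le CD .\tag{2.3}
$$
For general $b$ and $b+f$, approximate both in $\|\cdot\|$ by smooth members of $\mathcal D$ with the same tails, and absorb the change in $f$ into $f_0$. The laws converge in total variation by Girsanov's theorem and Pinsker's inequality. So (2.3) persists.

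*Step 3.* The Girsanov density has bounded moments of each order. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, followed by (2.1), give
$$
\mathbb E_{Q_0}(\varrho_1-1)^6\le C\Big(\mathbb E_{Q_0}\Big(\int_0^hf(X_t)^2dt\Big)^6\Big)^{1/2}\le Ch^{3/2}\|f\|^6 .
$$
For $y\ge0$ we have $(y-1)^2\le6(\sqrt y-1)^2+(y-1)^6$. Since $\mathrm{KL}\le\chi^2$ and $\pi_{b+f}\le C\pi_b$, each transition contributes at most $C(D+h^{3/2}\|f\|^6)$ to the divergence.

Finally, $\pi_{b+f}/\pi_b$ is proportional to $\exp(2g+2\int_{-\infty}^{\,\cdot}f_0)$, and the exponent is bounded. The initial laws therefore contribute at most $C(\|g\|^2+\|f_0\|^2)\le CnD$. The chain rule completes the proof. $\square$

We now turn to the empirical measure $\mu_n=n^{-1}\sum_{k<n}\delta_{X_{kh}}$. Put $t_0=T^{-1}+n^{-1/2}$. Let $\mathcal H$ be the set of hat functions
$$
\phi(x)=(1-|x-x_\phi|/s_\phi)_+
$$
supported in $[-2,2]$, where $s_\phi\in[t_0/32,1]$ is a power of $2$ and $x_\phi\in s_\phi\mathbb Z$. For a candidate drift $\bar b$, define
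$$
Y_\phi(\bar b)=\frac{\mu_n(\frac12\phi'+\bar b\phi)^2}{v(s_\phi)},\qquad v(s)=\frac sT+\frac1{ns}.
$$

**Proposition 3.** *There is a constant $K=K(A)$ with the following property. For each $b\in\mathcal D$ there is an event $\Omega_0$ with $\mathbb P_b(\Omega_0^c)\le C/T$ such that, for all $\phi\in\mathcal H$:*

1. *$cs_\phi\le\mu_n(\phi)\le Cs_\phi$ on $\Omega_0$;*
2. *$\mathbb P_b(\Omega_0\cap\{Y_\phi(b)>Kx\})\le6e^{-x}$ for all $x>0$.*

**Proof of Proposition 3.** Write $[u]^2=\|u\|^2+\sup_{|x|>2}u(x)^2$. Let $G$ and $\chi$ be bounded functions with $\pi G=\frac12(\pi\chi)'$, and let $V\ge[\chi]^2/h+[G]^2$. We first show that
$$
\mathbb P_b\big(|\mu_n(G)|>C\sqrt{xV/n}\big)\le6e^{-x}\qquad\text{for }0<x\le\min\{T,\ nV/\|G\|_\infty^2\}.\tag{2.4}
$$
Take $\lambda=\pm\sqrt{x/(nV)}$, so that $|\lambda G|\le1$ and $\lambda^2V\le h$. The Markov property gives $\mathbb Ee^{\lambda n\mu_n(G)}\le e\,\Lambda^{n-1}$, where $\Lambda$ is the norm of $e^{\lambda G/2}P_he^{\lambda G/2}$ on $L^2(\pi)$. Since $0\le P_h\le(1-hL)^{-1}$ as operators,
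$$
\Lambda\le\sup_\psi\frac{\pi(e^{\lambda G}\psi^2)}{p^2+hq^2/2},\qquad p^2=\pi(\psi^2),\quad q^2=\pi(\psi'^2).
$$
Integration by parts gives $\pi(G\psi^2)=-\pi(\chi\psi\psi')$. Sobolev's inequality on $[-2,2]$ gives $\pi(u^2\psi^2)\le C[u]^2(p^2+pq)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$
\pi(e^{\lambda G}\psi^2)\le p^2+\frac h4q^2+C\lambda^2V(p^2+pq)\le\Big(1+C\lambda^2V+\frac{C\lambda^4V^2}h\Big)p^2+\frac h2q^2 .
$$
Thus $\Lambda\le1+C\lambda^2V$, and Chernoff's bound proves (2.4).

Fix $\phi\in\mathcal H$ and write $s=s_\phi$. Take first $G=\frac12\phi'+b\phi$, $\chi=\phi$ and $V=C(s/h+1/s)$. Then $\mathbb P_b(Y_\phi(b)>Kx)\le6e^{-x}$ for $x\le\min\{T,ns\}$.

Take next $G=\phi-\pi(\phi)$ and $\chi=2\pi^{-1}\int_{-\infty}^{\,\cdot}G\pi$. The tail bound for $\pi$ gives $|\chi|\le Cs$, so we may use $V=C(s^2/h+s)$. Hence $|\mu_n(\phi)-\pi(\phi)|\le\pi(\phi)/2$ outside an event of probability $6e^{-c\min\{T,ns\}}$.

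Let $\Omega_0$ be the event that this inequality and $Y_\phi(b)\le K\min\{T,ns_\phi\}$ hold for every $\phi\in\mathcal H$. Then (1) and (2) hold. Since $|\mathcal H|\le C/t_0\le C\min\{T,\sqrt n\}$ and $nt_0\ge\sqrt n$,
$$
\mathbb P_b(\Omega_0^c)\le C(Te^{-cT}+\sqrt n\,e^{-c\sqrt n})\le C/T.\qquad\square
$$

## 3 The lower bound based on discrete sampling

For $m\ge4$ it is convenient to put $\ell(y)=\min\{y,\log(2+y)\}$ and
$$
t_1=\frac{\ell(T/m)}T,\qquad t_2=\Big(\frac{\ell(n/m^3)}n\Big)^{1/3},\qquad z_i=\frac1{mt_i}\ge1 .
$$
Then $r_m\asymp m\max\{t_1,t_2\}$. Both $z_1$ and $z_2^3$ have the form $y/\ell(y)$, so
$$
Tt_1\le C\log(1+z_1),\qquad nt_2^3\le C\log(1+z_2).\tag{3.1}
$$
The reverse inequalities hold, with other constants, when $z_1>1$ and $z_2>1$ respectively.

**Theorem 1.** *For all $m\ge2$, $0<h\le1$ and $nh\ge2$, we have $R_m\ge c\,r_m$.*

**Proof of Theorem 1.** We use a standard reduction to testing (see Tsybakov, 2009, Chapter 2). Let $J_1,\dots,J_N$ be disjoint subintervals of $[0,1]$. For each $i$, let $f_{i,1},\dots,f_{i,M}$, with $M\ge2$, be supported in $J_i$ and have mutual squared distances at least $\varepsilon$. Suppose that all drifts $b_*+\sum_if_{i,p_i}$ lie in $\mathcal B_m$. Suppose also that changing one index $p_i$ gives a divergence of at most $\frac18\log M$.

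Draw the indices uniformly and reveal all but $p_i$. By Fano's inequality for $M\ge3$, or Pinsker's for $M=2$, every guess of $p_i$ is wrong with probability at least $1/5$. Apply this to the hypothesis nearest to $\hat b$ in $L^2(J_i)$, and sum over $i$. This gives
$$
R_m\ge cN\varepsilon.\tag{3.2}
$$

A *bump* is a function $u_x=I_{[x,x+\varepsilon)}$, and a *dipole* is a function $u_x-u_{x+\varepsilon}$. All of them will be supported in $[0,1]$. If two drifts in $\mathcal D$ differ by a signed sum of at most two bumps, or of at most two dipoles, their divergence satisfies, respectively,
$$
\mathrm{KL}\le C\min\{T\varepsilon,\ n\sqrt h\,\varepsilon^2\},\qquad \mathrm{KL}\le C\min\{T\varepsilon,\ n\varepsilon^3\}.\tag{3.3}
$$
Indeed, Proposition 2 with $g=0$ gives the bound $CT\varepsilon$. For a bump with $\varepsilon\le\sqrt h$, take $f_0=\varepsilon h^{-1/2}I_{[x,x+\sqrt h)}$. Then $|g|\le\varepsilon$, and $g$ is supported on an interval of length $\sqrt h$. For $\varepsilon>\sqrt h$, the first minimum equals $T\varepsilon$. For a dipole, take $f_0=0$, so that $\|g\|^2\le\varepsilon^3$.

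Below, $\kappa>0$ is a sufficiently small constant.

*Two regimes.* Take $N=1$, $M=2$, and the drifts $-x+I_{\{x\ge0\}}$ and $-x+I_{\{x\ge\varepsilon\}}$. They differ by a bump. By (3.3), we may take $\varepsilon=\kappa\max\{T^{-1},(n\sqrt h)^{-1/2}\}$.

*Three regimes.* Take $b_*(x)=-x$, $N=1$, and $M=\lfloor1/\varepsilon\rfloor$ disjoint bumps, with
$$
\varepsilon=\kappa\max\Big\{\frac{\log T}T,\Big(\frac{\log T}{n\sqrt h}\Big)^{1/2}\Big\}\le\kappa T^{-1/4}.
$$
The divergences are at most $C\kappa\log T\le\frac18\log M$. This gives the first two terms of $r_3$. For the third, use only the bumps $u_0$ and $u_\varepsilon$. They differ by a dipole, so we may take $\varepsilon=\kappa n^{-1/3}$.

*Four or more regimes.* Take $b_*(x)=-x$ and divide $[0,1]$ into $N=\lfloor(m-1)/3\rfloor$ equal intervals. In each, use $M=\lfloor1/(2N\varepsilon)\rfloor$ disjoint dipoles. Every resulting drift has at most $3N\le m-1$ thresholds. For $\varepsilon=\kappa t_i$, $i=1,2$, we have $M\ge1+z_i$. By (3.1) and (3.3), the divergences are at most $C\kappa\log(1+z_i)\le\frac18\log M$. Now (3.2) gives $R_m\ge cmt_i$ for both $i$. $\square$

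**Remark 1.** The construction uses only $\alpha_j=1$ and $\beta_j\in\{0,\pm1\}$. The lower bound therefore holds even when all slopes are known to equal one. It also holds in every larger model, such as the one with unknown regime-dependent diffusion parameters in Section 5 of Han and Zhang (2024).

## 4 The multiscale moment estimator based on discrete sampling

### 4.1 Construction

We identify a drift with its parameter vector and write $\Theta_b=\{\theta_1,\dots,\theta_{m-1}\}$. To each $b\in\mathcal B_m$ and each hat of half-width $s=s_\phi$ we attach a weight. For $m\ge4$, put
$$
w_b(\phi)=1+2\log(1+1/(ms)).
$$
For $m=2,3$, put
$$
w_b(\phi)=1+2\min\Big\{\log\frac1s,\ \ \log\Big(1+\frac{\operatorname{dist}(x_\phi,\Theta_b)}s\Big)+\min_{\varsigma\in S_b}\Big|\log\frac s\varsigma\Big|\Big\}.
$$
Here $S_b=\{n^{-1/3}\}$ for $m=3$, and $S_b=\{\sqrt h,s_b\}$ for $m=2$. To define $s_b$, write the difference of the two affine laws of $b$ as $\delta_b(x)=\gamma_0+\gamma_1(x-\theta_1)$, and put
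$$
F_b(s)=Ts(|\gamma_0|+|\gamma_1|s)^2 .
$$
Then $s_b$ solves $F_b(s_b)=1$, with $s_b=\infty$ if $\delta_b\equiv0$.

Summing first over centres and then over dyadic widths gives, in every case,
$$
\sum_{\phi\in\mathcal H}e^{-w_b(\phi)}\le Cm.\tag{4.1}
$$
With $K$ from Proposition 3, define the contrast
$$
\Gamma(\bar b)=\sum_{\phi\in\mathcal H}\big(Y_\phi(\bar b)-Kw_{\bar b}(\phi)\big)_+ .
$$
Enumerate a countable dense set of parameters of $\mathcal B_m$. Let $\hat b$ be the first element whose contrast is within $1$ of the infimum over that set. Almost surely no observation equals a true threshold, so $\Gamma$ is continuous at the true parameter. Hence $\Gamma(\hat b)\le\Gamma(b)+1$ almost surely.

### 4.2 Risk of the estimator

**Theorem 2.** *For all $m\ge2$, $0<h\le1$ and $nh\ge2$,*
$$
\sup_{b\in\mathcal B_m}\mathbb E_b\int(\hat b-b)^2\pi_b\,dx\le C\,r_m .
$$

**Proof of Theorem 2.** Put $f=\hat b-b$. Since $|f|\le6A$ on $[-2,2]$, the event $\Omega_0^c$ contributes at most $C/T\le Cr_m$. We work on $\Omega_0$.

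Put $\Xi=4\Gamma(b)+2$ and $\omega=w_b+w_{\hat b}$. Proposition 3 and (4.1) give $\mathbb E_b[\Xi I_{\Omega_0}]\le Cm$. Subtracting the moment statistics of $\hat b$ and $b$ gives
$$
\mu_n(f\phi)^2\le v(s_\phi)\big(2K\omega(\phi)+\xi_\phi\big),\qquad \xi_\phi\ge0,\quad\sum_\phi\xi_\phi\le\Xi .\tag{4.2}
$$

*Step 1: a hat inside an interval.* Let $f$ be affine on an interval $J\subset[-2,2]$ of length $l\ge t_0$, and put $a=\sup_J|f|$. On one end quarter of $J$, the function $f$ has constant sign and $|f|\ge a/2$. This quarter contains the support of a hat $\phi_J\in\mathcal H$ with half-width in $(l/32,l/16]$. By Proposition 3, $|\mu_n(f\phi_J)|\ge cal$. Thus (4.2) yields
$$
a^2l\le C\big(\omega(\phi_J)+\xi_{\phi_J}\big)\Big(\frac1T+\frac1{nl^2}\Big).\tag{4.3}
$$
The points of $\Theta_b\cup\Theta_{\hat b}$ cut $[-2,2]$ into at most $2m-1$ *pieces*, and $f$ is affine on each. A piece contributes at most $a^2l$ to $\|f\|^2$.

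*Step 2: four or more regimes.* Put $t=\max\{t_1,t_2\}$. If $mt=1$, the claim is trivial. Otherwise $t\ge ct_0$, and the reverse of (3.1) gives
$$
\log(2+1/(mt))\le C\min\{Tt,nt^3\}.
$$
Pieces shorter than $t+t_0$ contribute at most $Cmt$ in total. Distinct pieces have distinct hats. By (4.3), the remaining pieces contribute at most
$$
C\big(m\log(2+1/(mt))+\Xi\big)\Big(\frac1T+\frac1{nt^2}\Big).
$$
The expectation of this quantity on $\Omega_0$ is at most $Cmt\le Cr_m$.

*Step 3: reductions for two and three regimes.* It now suffices to prove $a^2l\le C\Xi r_m$ for each piece $J$. Note that $r_m\ge ct_0$ and $\omega(\phi)\le C\log(2/s_\phi)\le C\log T$. We may assume that $l\ge t_0$.

The two outer pieces have length at least $1$, so (4.3) gives $a^2\le C\Xi/T$ on them. Let $J$ therefore be an inner piece. Call it *narrow* if $l\le\sqrt h/16$. If $J$ is narrow and $a<4Al$, then (4.3) gives
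$$
a^2l\le C\min\Big\{l^3,\frac{\Xi\log T}{nl^2}\Big\}\le C\Big(\frac{\Xi\log T}n\Big)^{3/5}\le C\Xi n^{-1/2}.
$$
So for narrow pieces we may assume that $a\ge4Al$. The slope of $f$ is at most $2A$ in absolute value. Hence $f$ has constant sign on $J$, and $|f|\ge a/2$ there.

Suppose in addition that $f$ is affine on each of the two open intervals of length $\rho$ adjacent to $J$, where $16l\le\rho\le\sqrt h$. Let $a_\pm$ be the suprema of $|f|$ on these intervals. Choose a hat $\phi$ with $s_\phi\in(\rho/4,\rho/2]$ and centre within $s_\phi/2$ of the midpoint of $J$. Then $\phi\ge3/8$ on $J$, and $\phi$ is supported in the closure of the union of the three intervals. Also $\mu_n(J)\ge cl$. Therefore
$$
cal\le|\mu_n(f\phi)|+C(a_-+a_+)\rho .
$$
Bound the first term by (4.2), and bound $a_\pm$ by (4.3). Since $\rho^2\le h$ and $a\le6A$, we obtain
$$
a^2l\le Cal\le C\Big(\frac{\bar\omega+\Xi}{n\rho}\Big)^{1/2}.\tag{4.4}
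$$
Here $\bar\omega$ is the largest value of $\omega$ on the three hats used. Each of them has half-width of order $\rho$ and centre within $C\rho$ of $J$.

*Step 4: three regimes.* If $J$ is not narrow, (4.3) gives $a^2l\le C\Xi\log T/T$. Put $\tau=n^{-1/3}$. If $l\le\tau$, then $a^2l\le C\tau$. So let $J$ be narrow with $l>\tau$, and put
$$
d=\max\{\operatorname{dist}(J,\Theta_b),\operatorname{dist}(J,\Theta_{\hat b})\}.
$$
If $d\le16l$, then $\omega(\phi_J)\le C\log(2l/\tau)$. By (4.3),
$$
a^2l\le\frac{C\Xi\log(2l/\tau)}{nl^2}\le\frac{C\Xi}{n\tau^2}=C\Xi\tau .
$$
If $d>16l$, one of the two drifts has no threshold at distance less than $d$ from $J$. Both endpoints of $J$ are then thresholds of the other drift. That drift has no further threshold, because $m=3$. Hence (4.4) applies with $\rho=\min\{d,\sqrt h\}$.

If $\rho=d$, then $\bar\omega\le C\log(2\rho/\tau)$, and (4.4) is at most $C\Xi(n\tau)^{-1/2}=C\Xi\tau$. If $\rho=\sqrt h$, then $\bar\omega\le C\log T$, and (4.4) is at most $C\Xi(\log T/(n\sqrt h))^{1/2}$. This proves the case $m=3$.

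*Step 5: two regimes.* The only inner piece $J$ lies between the true and the estimated threshold. If it is narrow, apply (4.4) with $\rho=\sqrt h$. Since $\sqrt h\in S_b\cap S_{\hat b}$, we have $\bar\omega\le C$. Thus $a^2l\le C\Xi(n\sqrt h)^{-1/2}$.

Suppose that $J$ is not narrow, and put $\eta=(\Xi/T)^{1/2}$. By the bound on the outer pieces, each affine law of $\hat b$ is within $C\eta$ of the corresponding law of $b$ on all of $[-2,2]$. Hence, on $J$,
$$
f=\pm\delta_b+O(\eta)=\pm\delta_{\hat b}+O(\eta).
$$
If $a$ is at most a large constant times $\eta$, we are done. Otherwise, because both thresholds are endpoints of $J$,
$$
F_b(l)\asymp F_{\hat b}(l)\asymp y,\qquad y=Ta^2l .
$$
If $y$ is at most a large constant, we are again done. Otherwise $F_b(l)\ge1$. As $F_b(s)/s$ is nondecreasing, $1\le l/s_b\le F_b(l)\le Cy$. The same holds for $\hat b$. Thus $\omega(\phi_J)\le C\log y$, and (4.3) gives $y\le C(\log y+\Xi)$. Hence $y\le C\Xi$, which completes the proof. $\square$

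**Remark 2.** Theorems 1 and 2 give $R_m\asymp r_m$. Along any sequence $(m,n,h)$ in their range, $R_m\to0$ if and only if $m/(nh)\to0$ and $m^3/n\to0$. In particular, no mesh $h\le1$ allows uniformly consistent estimation with a number of regimes of order $n^{1/3}$.

**Remark 3.** Suppose that $\sigma\in[\sigma_0,1]$ is unknown and $nh^3\le1$. The rates remain valid, with constants depending also on $\sigma_0$.

Indeed, $X_{t/\sigma^2}$ has unit diffusion parameter and drift $b/\sigma^2$, and it is sampled at mesh $\sigma^2h\asymp h$. Proposition 3 is unchanged, apart from constants, when the nominal mesh $h$ is used. Our estimator, run with $A/\sigma_0^2$ in place of $A$, therefore estimates $b/\sigma^2$ at rate $r_m$. Multiply it by
$$
\hat\sigma^2=\min\Big\{1,\ T^{-1}\sum_{k<n}(X_{(k+1)h}-X_{kh})^2\Big\}.
$$
The conditionally centred parts of the squared increments contribute $C/n$ to $\mathbb E(\hat\sigma^2-\sigma^2)^2$. By Itô's formula, the conditional bias of one increment is $2\int_0^h\mathbb E_x[(X_t-x)b(X_t)]\,dt$.

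Now $|b(y)-b(x)|\le A|y-x|+4AI_{\{x,y\text{ lie in different regimes}\}}$. The integrand therefore has squared $L^2(\pi)$ norm at most
$$
Ct^2+C\sum_j\int(1+x^4)\min\Big\{t,\frac{t^2}{(x-\theta_j)^2}\Big\}\pi(x)\,dx\le Cmt^{3/2}.
$$
Thus $\mathbb E(\hat\sigma^2-\sigma^2)^2\le C\min\{1,n^{-1}+mh^{3/2}\}\le Cr_m$.

## 5 The LSE with unknown thresholds

Let $\tilde b$ be any measurable minimizer over $\bar b\in\mathcal B_m$ of
$$
\sum_{k<n}\big(X_{(k+1)h}-X_{kh}-h\bar b(X_{kh})\big)^2 .
$$
This is the discrete contrast of Han and Zhang (2024), with the thresholds included among the parameters.

**Theorem 3.** *Fix $m\ge3$. There are positive constants $h_0,c_0,C_0$, depending on $A$ and $m$, such that whenever $h\le h_0$, $nh\ge2$ and $nh^{3/2}\ge C_0\log n$,*
$$
\sup_{b\in\mathcal B_m}\mathbb E_b\int(\tilde b-b)^2\pi_b\,dx\ge c_0\sqrt h .
$$
*Consequently, the ratio of this risk to $R_m$ tends to infinity if $h\to0$ and $nh^{3/2}/\log n\to\infty$.*

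**Proof of Theorem 3.** Constants may now depend on $m$. Taking $h_0$ small makes $n$ large, and taking $C_0$ large makes $T$ large.

Let $b_*(x)=-x$ and $b=b_*+I_B$, where $B=[0,\varepsilon)$ and $\varepsilon=\kappa\sqrt h$ for a small constant $\kappa$. Write
$$
X_{(k+1)h}-X_{kh}=hb_*(X_{kh})+h\zeta_k+\Delta W_k,\qquad \zeta_k=\frac1h\int_{kh}^{(k+1)h}\big(X_{kh}-X_t+I_B(X_t)\big)\,dt .
$$
Stationarity, the Markov property and (2.1) give $\mathbb E(\int_0^hI_B(X_t)\,dt)^2\le Ch^{3/2}\varepsilon^2$. Hence $\mathbb E\zeta_k^2\le C(h+\kappa^2\sqrt h)$.

Put $f=\tilde b-b_*$. Comparing the contrasts of $\tilde b$ and $b_*$ gives
$$
\mu_n(f^2)\le\frac14\mu_n(f^2)+\frac4n\sum_k\zeta_k^2+\frac2T\sum_kf(X_{kh})\Delta W_k .\tag{5.1}
$$
For a deterministic $f$, the variable $\exp(\frac14\sum_kf(X_{kh})\Delta W_k-\frac T{32}\mu_n(f^2))$ has mean one. So the last term of (5.1) is at most $\frac14\mu_n(f^2)+8x/T$, except with probability $e^{-x}$. Apply this with $x=C\log n$ to the at most $n^C$ drifts whose parameters lie on a grid of mesh at most $n^{-10}$.

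To pass from the grid to $\tilde b$, compare with the OU process by Girsanov's theorem. The Cauchy–Schwarz inequality gives $\mathbb P_x(X_h\in J)\le C(|J|/\sqrt h)^{1/2}$ for every $x$ and every interval $J$. So, with probability tending to one, no two observations are within $n^{-10}$ of each other. The thresholds of $\tilde b$ can then be rounded to the grid without changing the regime of any observation. Rounding the coefficients changes $f(X_{kh})$ by at most $Cn^{-10}(1+|X_{kh}|)$. This alters the terms of (5.1) by $o(1/T)$ in probability.

Together with Markov's inequality for $\sum_k\zeta_k^2$, this shows that, with probability at least $1/2$, the event $\Omega_0$ occurs and
$$
\mu_n(f^2)\le C\sqrt h\Big(\kappa^2+\sqrt h+\frac{\log n}{nh^{3/2}}\Big).\tag{5.2}
$$

The interval $B$ contains an interval $J$ of length $\varepsilon/m$ on which $f$ is affine. For large $C_0$, this length exceeds $t_0$. If $\sup_J|f|\ge1/2$, the hat from Step 1 of Theorem 2 gives $\mu_n(f^2)\ge c\kappa\sqrt h$ on $\Omega_0$. This contradicts (5.2) once we choose first $\kappa$ small, and then $h_0$ small and $C_0$ large.

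Hence $|\tilde b-b|=|f-1|\ge1/2$ on $J$ with probability at least $1/2$, which proves the bound. The last assertion follows from $R_m\le C(\log n/T+(\log n/n)^{1/3})$. $\square$

## 6 Discussion

The three rates in (1.2) have distinct sources. With two regimes, an error in the threshold changes the integral of the drift, and data at mesh $h$ detect this on the spatial scale $\sqrt h$. With three, a narrow regime can be shifted by its own width $\varepsilon$. This preserves the integral and leaves information of order at most $n\varepsilon^3$. With four, a perturbation of integral zero can be placed anywhere, which costs a logarithm. Each further group of three thresholds repeats that cost.

Least squares loses because it attributes the whole increment over a sampling interval to the regime of the starting point. It therefore misses a regime whose width is a small multiple of $\sqrt h$, although the invariant density still records that regime.

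Our bounds are sharp only up to constants, and they assume a stationary start. The upper bound requires a constant diffusion parameter, which must be known unless $nh^3\le1$. We have not determined the risk when the diffusion parameter also changes at the unknown thresholds, and we do not address efficient computation of the minimizer of $\Gamma$.
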